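\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sN}{\mathsf N}
\newcommand{\BB}{\mathcal B}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\WW}{\mathcal W}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\ff}{\mathfrak f}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

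\begin{document}

\title[Extremes of nonlinear random energy models]{Conditional strong large deviations and the extremes of nonlinear random energy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sums of $n$ i.i.d. terms that depend on vectors chosen from finitely many exponentially large random families. Examples are inner products and the nonlinear, nonhierarchical versions of Derrida's generalised random energy model. Assuming exponential moments and a non-lattice condition, we find the limit law of the partition function and of the overlaps at every temperature. If large atoms are excluded as well, we find the limit of the extremal process. Critical parameters are included. The limit is a Poisson cascade over a partially ordered set, with Gaussian corrections that come from a conditional strong large deviation estimate. The Gibbs measure is asymptotically ultrametric exactly when the order is total, and the limit is then a Ruelle cascade. For the largest inner product between two families this gives explicit Gumbel laws on both sides of a phase transition.
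\end{abstract}

\maketitle

\section{Introduction and Results}

Let $W^1,\dots,W^{N_1}$ and $Z^1,\dots,Z^{N_2}$ be independent random vectors in $\R^n$, whose entries are i.i.d. copies of independent random variables $W$ and $Z$, respectively. Put
\begin{equation}\label{inner}
S_n(i,j)\equiv\sum_{r=1}^n W^i_rZ^j_r .
\end{equation}
Bovier and Mayer \cite{BM} determined $\P(S_n(1,1)\ge an\,|\,W^1)$ up to a factor $1+o(1)$. They split its exponent into a deterministic term of order $n$, a Gaussian term of order $\sqrt n$, and the square of a Gaussian term of order one. In their main application, \eqref{inner} is the signal that a T-cell of type $i$ receives from a presenting cell $j$. An organism has many cells of both kinds, so one would like to know the \emph{largest} of these signals and the pairs that produce them. When $N_1$ and $N_2$ are exponentially large, a few exceptional vectors $W^i$ may account for all the extremes. An estimate for almost every weight vector does not see them.

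We solve this problem in a general setting, with any fixed number of families and with a general function in place of the product. We need exponential moments, a non-lattice condition and, for the extremes, a bound on atoms (Assumptions \ref{ass1} and \ref{ass2}). The result has three parts. A variational problem orders the families partially (Proposition \ref{structure}). The extremes, the partition function and the overlaps converge to those of a Poisson cascade over this order (Theorem \ref{main}). Ultrametricity holds if and only if the order is total (Theorem \ref{ultra}). The case \eqref{inner} is worked out in Section \ref{applications}.

\subsection{The model and its variational problem}

Fix $I\equiv\{1,\dots,d\}$ and $c_1,\dots,c_d>0$, and let $N_j\equiv\lceil e^{c_jn}\rceil$. For $A\subset I$ put $c(A)\equiv\sum_{j\in A}c_j$ and $\Sigma_A\equiv\prod_{j\in A}\{1,\dots,N_j\}$. For every non-empty $J\subset I$ let $\mu_J$ be a probability measure on a Polish space, which may be a single point. Let $\mu\equiv\bigotimes_J\mu_J$, and let $\FF_A$ be the $\sigma$-field generated by the coordinates $x_J$ with $J\subset A$.

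Take independent random variables $X^J_r(\tau)$ with law $\mu_J$, for all $J$, $\tau\in\Sigma_J$ and $r\le n$. For $\sigma\in\Sigma_A$ write $X_r(\sigma)\equiv(X^J_r(\sigma_J))_{J\subset A}$. Given a real measurable function $F$, define
\begin{equation}\label{model}
H_n(\sigma)\equiv\sum_{r=1}^nF(X_r(\sigma)),\qquad\sigma\in\Sigma_I .
\end{equation}
We obtain \eqref{inner} for $d=2$ and $F=x_{\{1\}}x_{\{2\}}$. The partition function is $\ZZ_n\equiv\sum_\sigma e^{\beta H_n(\sigma)}$, and the Gibbs measure gives mass $e^{\beta H_n(\sigma)}/\ZZ_n$ to $\sigma$. The \emph{overlap} of two configurations is the set $\sigma\wedge\sigma'\equiv\{j:\sigma_j=\sigma_j'\}$.

We fix $\beta\in(0,\infty]$. The value $\beta=\infty$, with $\beta^{-1}=0$, refers to the extremes of $H_n$.

\begin{assumption}\label{ass1}
We have $\mu(e^{\theta|F|})<\infty$ for all $\theta>0$. If $\beta=\infty$, we also require that $\mu(F=\phi)<e^{-c(I)}$ whenever $\phi$ is $\FF_A$-measurable for some $A\ne I$.
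\end{assumption}

Let $h_\nu(A)$ be the relative entropy on $\FF_A$ of a probability measure $\nu$ with respect to $\mu$. The leading order is governed by
\begin{equation}\label{var}
\ff\equiv\sup\Big\{\nu(F)+\beta^{-1}\big(c(I)-h_\nu(I)\big):\ h_\nu(A)\le c(A)\text{ for all }A\subset I\Big\}.
\end{equation}

\begin{proposition}\label{structure}
Under Assumption \ref{ass1}, \eqref{var} has a unique maximiser $\alpha$, and $g\equiv d\alpha/d\mu$ is positive. Put
\[
g_A\equiv\mu(g\,|\,\FF_A),\qquad \ell_A\equiv\log g_A-c(A),\qquad \sE_A\equiv\alpha(\,\cdot\,|\,\FF_A),
\]
and call $A$ \emph{saturated} if $h_\alpha(A)=c(A)$. Every $\ell_A$ has all moments under $\alpha$, and the following holds.
\begin{enumerate}[(a)]
\item If $A$ and $B$ are saturated, then so are $A\cup B$ and $A\cap B$, and
\begin{equation}\label{modular}
\ell_{A\cup B}+\ell_{A\cap B}=\ell_A+\ell_B,\qquad \sE_A\sE_B=\sE_{A\cap B}.
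\end{equation}
\item There are unique saturated sets $\emptyset=A_0\subsetneq\dots\subsetneq A_k\equiv A_*$, $k\ge0$, and numbers $T_1>\dots>T_k>\beta^{-1}$ such that, almost everywhere,
\begin{equation}\label{rep}
F=\ff+\sum_{l=1}^kT_l\,(\ell_{A_l}-\ell_{A_{l-1}})+\beta^{-1}(\ell_I-\ell_{A_*}).
\end{equation}
If $\beta=\infty$, then $A_*=I$.
\end{enumerate}
\end{proposition}

The proof, in Section \ref{sec3}, constructs $g$ by a recursion of Parisi type. With $A_{k+1}\equiv I$, $T_{k+1}\equiv\beta^{-1}$ and $F_{k+1}\equiv F$, it reads
\begin{equation}\label{recursion}
F_{l-1}\equiv T_l\log\mu\big(e^{F_l/T_l}\,\big|\,\FF_{A_{l-1}}\big),\qquad g=\prod_l e^{(F_l-F_{l-1})/T_l}.
\end{equation}
If $A_*=I$, the step $l=k+1$ is omitted and $F_k\equiv F$.

\subsection{The limiting cascade}\label{limit}

Split each layer $A_l\setminus A_{l-1}$, $l\le k$, into the finest partition such that $A_{l-1}\cup b$ is saturated for each member $b$. It exists because saturated sets are closed under intersection. We call the members \emph{blocks}, put $T_b\equiv T_l$, and write $\BB$ for the set of all blocks. A saturated union of blocks is called \emph{rigid}; the empty set is rigid.

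Let $D_b$ be the smallest rigid set containing $b$, and write $b'\preceq b$ if $b'\subset D_b$. Since $D_b\subset A_{l-1}\cup b$, the set $D_b^-\equiv D_b\setminus b=D_b\cap A_{l-1}$ is rigid, $\preceq$ is a partial order, and $b'\prec b$ implies $T_{b'}>T_b$. Define
\[
\psi_b\equiv\ell_{D_b}-\ell_{D_b^-},\qquad\bar\psi_b\equiv\sE_{D_b^-}\psi_b,\qquad u_b\equiv\psi_b-\bar\psi_b,\qquad s_b^2\equiv\alpha(u_b^2).
\]
These functions are centred under $\alpha$, and we shall see that $s_b>0$.

\begin{assumption}\label{ass2}
For every block $b$ and every $t\neq0$, $\alpha\big(|\sE_{D_b^-}e^{it\psi_b}|^2\big)<1$.
\end{assumption}

The limit is indexed by \emph{labels} $\omega\in\N^{\BB}$. Let $\omega\wedge\omega'$ be the largest rigid set on whose blocks $\omega$ and $\omega'$ agree. We use two independent ingredients.
\begin{enumerate}[(i)]
\item For each block $b$ and each value of $(\omega_{b'})_{b'\prec b}$, take an independent Poisson process with intensity $e^{-x}dx$. Let $\xi_b(\omega)$ be its $\omega_b$-th largest point.
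\item Let $\sN_\omega(\phi)$, for centred $\phi\in L^2(\alpha)$, be the centred Gaussian field with
\begin{equation}\label{cov}
\E[\sN_\omega(\phi)\sN_{\omega'}(\phi')]=\alpha\big(\sE_{\omega\wedge\omega'}\phi\cdot\sE_{\omega\wedge\omega'}\phi'\big).
\end{equation}
Let $\Pi\phi$ be the unique function of the form $\phi-\sum_bz_b\psi_b$ that is orthogonal to all $u_b$, and put $G_\omega(\phi)\equiv\sN_\omega(\Pi\phi)$.
\end{enumerate}
The existence of $\sN$ and $\Pi$ is checked in Section \ref{sec3}. The energy of a label is
\begin{equation}\label{energy}
\EE(\omega)\equiv\sum_{b}T_b\,y_b(\omega),\qquad y_b(\omega)\equiv\xi_b(\omega)-\frac{G_\omega(\bar\psi_b)^2}{2s_b^2}.
\end{equation}
Finally, let $\sN'$ be an independent isonormal Gaussian process on $L^2(\alpha)$, and put
\begin{equation}\label{pomega}
p_\omega\equiv\P\big(G_\omega(\ell_A)+\sN'(\ell_A-\sE_{A_*}\ell_A)\le0\text{ for all saturated }A\,\big|\,G\big).
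\end{equation}
If all saturated sets are rigid, then $p_\omega=1$. The other parameter values are the critical ones. If $\beta=\infty$, then $p_\omega\in\{0,1\}$.

\subsection{Convergence and ultrametricity}

\begin{theorem}\label{main}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and put
\[
a_n\equiv n\ff-\sum_{b\in\BB}T_b\log\big(s_b\sqrt{2\pi n}\big).
\]
\begin{enumerate}[(a)]
\item Let $\beta<\infty$. Then $\ZZ\equiv\sum_\omega p_\omega e^{\beta\EE(\omega)}$ is a.s. positive and finite. Let $\sigma^1,\sigma^2,\dots$ be independent samples from the Gibbs measure, and $\omega^1,\omega^2,\dots$ independent samples from the weights $p_\omega e^{\beta\EE(\omega)}/\ZZ$. Then
\[
\big(e^{-\beta a_n}\ZZ_n,\ (\sigma^i\wedge\sigma^j)_{i<j}\big)\ \xrightarrow{\ \mathcal D\ }\ \big(\ZZ,\ (\omega^i\wedge\omega^j)_{i<j}\big).
\]
\item Let $\beta=\infty$. Almost surely, the labels with $p_\omega=1$ can be listed as an infinite sequence $\omega^1,\omega^2,\dots$ with strictly decreasing energies. List $\Sigma_I$ as $\sigma^1,\sigma^2,\dots$ in order of decreasing $H_n$. Then
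\[
\big((H_n(\sigma^i)-a_n)_i,\ (\sigma^i\wedge\sigma^j)_{i<j}\big)\ \xrightarrow{\ \mathcal D\ }\ \big((\EE(\omega^i))_i,\ (\omega^i\wedge\omega^j)_{i<j}\big).
\]
\end{enumerate}
Both limits are in the sense of finite dimensional distributions.
\end{theorem}

We prove this in Section \ref{sec4}.

\begin{remark}
The square in \eqref{energy} is the counterpart of the term of order one in the exponent found in \cite{BM}. Here it is evaluated in the exceptional environments selected by the blocks below $b$. Each block also contributes one Bahadur--Rao prefactor \cite{BR} to $a_n$.
\end{remark}

\begin{theorem}\label{ultra}
Let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{enumerate}[(a)]
\item Suppose that $\preceq$ is total. There is a constant $\Psi_0\le0$ such that the limits in Theorem \ref{main} keep their law if $p_\omega$ is replaced by $1$ and $\EE(\omega)$ by $\Psi_0+\sum_bT_b\xi_b(\omega)$. Thus the limit is a Ruelle cascade \cite{Ru}, with parameters $1/(\beta T_l)$ if $\beta<\infty$.
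\item Let $\beta<\infty$. Three samples from the Gibbs measure form an ultrametric triangle for the distance $|I\setminus(\sigma\wedge\sigma')|$, with probability tending to one, if and only if $\preceq$ is total.
\item If $\preceq$ is not total, then some $F_l$, $l\le k$, is the sum of an $\FF_A$-measurable and an $\FF_{A'}$-measurable function, where $A,A'\subsetneq A_l$ and $A\cup A'=A_l$.
\end{enumerate}
\end{theorem}

So a model with no built-in hierarchy becomes hierarchical, unless one of the effective energies in \eqref{recursion} splits exactly. The proof is in Section \ref{sec5}.

\subsection{Examples}

\begin{enumerate}
\item Let each $\mu_J$ have full support on a connected space, and let $F$ be bounded and continuous. Then both assumptions hold for every $\beta<\infty$. Indeed, $\psi_b$ is continuous by \eqref{recursion}. If Assumption \ref{ass2} failed, then given $\FF_{D_b^-}$ it would take values in a discrete set. It would then be conditionally constant, which contradicts $s_b>0$. For $\beta=\infty$ only the bound on atoms remains to be checked.

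\item Let $F=\sum_Jz_Jx_J$ with standard Gaussian $x_J$, where the sets $J$ with $z_J\ne0$ cover $I$. This is the nonhierarchical GREM of \cite{BK1}. Here $\alpha$ is a shift of $\mu$ and the $\psi_b$ are affine, so both assumptions hold, and $\bar\psi_b=0$. Every partial order on $I$ occurs. Take $\beta=\infty$, $c_j=1/2$ and $F=\sum_jt_jx_{\{i:\,i\preceq j\}}$, with distinct $t_j>0$ that decrease along the order. Then $\alpha$ shifts each of these coordinates by one, and the saturated sets are the down-sets.

\item Let $F=F(x_{\{1\}},\dots,x_{\{d\}})$ be a $C^2$ function on a compact box on which $\mu$ has full support, with $\partial_i\partial_jF>0$ for $i\ne j$. An instance is the product of $d$ positive entries. Then $\preceq$ is total for all $c_j$ and all $\beta<\infty$. Indeed, $F-\varepsilon x_{\{i\}}x_{\{j\}}$ is supermodular for small $\varepsilon>0$. Integrating out coordinates preserves log-supermodularity \cite{KR}, so $F_l-\varepsilon x_{\{i\}}x_{\{j\}}$ is supermodular for distinct $i,j\in A_l$. This excludes the splitting in Theorem \ref{ultra}(c).
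\end{enumerate}

\subsection{Related results}

For Derrida's Gaussian GREM \cite{De}, Bovier and Kurkova \cite{BoKu} proved convergence to Ruelle's cascades. Bolthausen and Kistler introduced the Gaussian nonhierarchical model and computed its free energy \cite{BK1}. Under irreducibility conditions they also obtained its cascade structure and ultrametricity \cite{BK2}. Gaussian orthant probabilities at critical parameters appear in \cite{BoKu,BK2}, and our truncation of partial energies follows the same idea.

Nonlinear models are treated in \cite{BK3}, which includes results on the Gibbs measure in special cases. Their free energy was computed in \cite{BK4} for trees, and by Kistler and Sebastiani \cite{KS} in a nonhierarchical setting. The entropy constraints in \eqref{var} and the reduction to a recursion along a chain come from these papers. To our knowledge, the fluctuations and the overlaps of the general model \eqref{model} were not known.

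Marginal entropy constraints also determine the leading order in sequence matching \cite{DKZ1}. The limit law in \cite{DKZ2} is proved when these constraints are slack. Concetti and Franchini \cite{CF} obtain Poisson statistics for exponentially many linear energies that share one typical weight vector.

\section{Applications}\label{applications}

\subsection{The largest inner product}

Let $M_n\equiv\max_{i,j}S_n(i,j)$ with $N_j=\lceil e^{c_jn}\rceil$. Thus $M_n/n$ is the largest entry of an uncentred sample cross-covariance matrix. Assume that
\begin{equation}\label{ipass}
\begin{gathered}
\E[e^{\theta|WZ|}]<\infty\text{ for all }\theta,\qquad W\text{ has no atoms},\\
\text{every atom of $Z$ has mass less than }e^{-c_1-c_2}.
\end{gathered}
\end{equation}
Put $f(t)\equiv\log\E[e^{tZ}]$. Let $\alpha_{\theta,\rho}$ be the law of $(W,Z)$ tilted by $\exp(\theta WZ-(1-\rho)f(\theta W))$. There is a unique $\vartheta>0$ for which $\alpha_{\vartheta,1}$ has relative entropy $c_1+c_2$. Let $h_1$ and $h_2$ be the relative entropies of the two marginals of $\alpha_{\vartheta,1}$.

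\begin{theorem}\label{ip}
Assume \eqref{ipass}.
\begin{enumerate}[(a)]
\item Let $h_1\le c_1$ and $h_2\le c_2$. Put $\alpha\equiv\alpha_{\vartheta,1}$, $v^2\equiv\Var_\alpha(WZ)$ and $a_n\equiv n\alpha(WZ)-\vartheta^{-1}\log(\vartheta v\sqrt{2\pi n})$. Then
\[
\P(M_n\le a_n+x)\to\exp(-\kappa e^{-\vartheta x}),
\]
where $\kappa=1$ if both inequalities are strict, and $\kappa=1/2$ otherwise.
\item Let $h_1>c_1$. There are unique $\theta>0$ and $\rho\in(0,1)$ such that $\alpha\equiv\alpha_{\theta,\rho}$ has relative entropy $c_1+c_2$ and its first marginal has relative entropy $c_1$. Put
\begin{gather*}
v_1^2\equiv\Var_\alpha f(\theta W),\qquad v_2^2\equiv\alpha\big(W^2f''(\theta W)\big),\\
v_3^2\equiv\min_{z\in\R}\Var_\alpha\big(Wf'(\theta W)-zf(\theta W)\big),\\
a_n\equiv n\alpha(WZ)-\frac1{\rho\theta}\log\big(\rho v_1\sqrt{2\pi n}\big)-\frac1\theta\log\big(\theta v_2\sqrt{2\pi n}\big).
\end{gather*}
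Then
\[
\P(M_n\le a_n+x)\to\exp\Big(-\frac{\Gamma(1-\rho)}{\sqrt{1+\rho v_3^2/v_2^2}}\;e^{-\rho\theta x}\Big).
\]
\item If $Z$ has the law of $W$ and $c_1=c_2$, then $h_1=h_2<c_1$, and the conclusion of (a) holds for $\max_{i<j\le N_1}\sum_rW^i_rW^j_r$ with $\kappa=1/2$.
\end{enumerate}
\end{theorem}

If $Z$ has no atoms, the remaining case $h_2>c_2$ follows from (b) by symmetry. Part (c) describes the largest off-diagonal entry of an uncentred sample covariance matrix of exponential dimension. For the related sample correlations, which we do not treat, limit laws are known for general entries in ranges of subexponential dimension \cite{Ji,SZ}, and in exponential dimension for spherical laws \cite{CJ}.

\begin{remark}
Two standard Gaussian factors violate the moment condition, but the theorem holds for them too. The proofs use that condition only to obtain an admissible $\alpha$ with \eqref{rep} and finite moments of the $\ell_A$, and here $\alpha$ is an explicit Gaussian law. In (a) and (c) one has $\vartheta<1$. In (b) let $z>1$ solve $z-1-\log z=2c_1$, and take $\theta^2=2c_2/z$ and $\rho=(z-1)/(2c_2)$. The condition $h_1>c_1$ gives $z<(1-\vartheta^2)^{-1}<1+2c_2$, so $\rho<1$.
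\end{remark}

\subsection{Tolerance of a T-cell repertoire}

In the activation model of \cite{BRB,ZBH,MB}, $W^i_r$ is the stimulation that a T-cell of type $i$ receives from the self peptide $r$, and $Z^j_r$ is the number of copies of that peptide on cell $j$. If every type meets every cell, the repertoire is tolerant precisely when the activation threshold exceeds $M_n$. In the examples of \cite{BM}, $W$ is bounded with a density and $Z$ is binomial. Then \eqref{ipass} holds for $c_1+c_2<-\log\max_z\P(Z=z)$.

When both inequalities in Theorem \ref{ip}(a) are strict, the threshold can be computed as if all encounters were independent. In case (b) that computation is too large by a positive multiple of $n$. The threshold is then set by the few most self-reactive types, and each of them can be activated by several cells.

\section{Proof of Proposition \ref{structure}}\label{sec3}

\begin{proof}[Proof of Proposition \ref{structure}]
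The densities of the measures admitted in \eqref{var} form a closed, convex and uniformly integrable subset of $L^1(\mu)$, which is therefore weakly compact. On this set $h_\nu(I)$ is weakly lower semicontinuous. The map $\nu\mapsto\nu(F)$ is continuous there, because
\[
\nu\big(|F|\one_{|F|>M}\big)\le\theta^{-1}\Big(c(I)+\log\mu\big(e^{\theta|F|\one_{|F|>M}}\big)\Big)\quad\text{for all }\theta,M>0 .
\]
So a maximiser $\alpha$ exists. The measure $\mu$ satisfies the constraints with $A\ne\emptyset$ strictly. By the Lagrange multiplier theorem for convex programmes, there are $\lambda_A\ge0$, $A\neq\emptyset$, such that
\begin{equation}\label{KT}
\nu(F)+\beta^{-1}\big(c(I)-h_\nu(I)\big)+\sum_A\lambda_A\big(c(A)-h_\nu(A)\big)\le\ff
\end{equation}
for all $\nu$ with $h_\nu(I)<\infty$. The set of such vectors $\lambda$ is closed, and the choice $\nu=\mu$ shows that it is bounded.

Under $\mu$, the $\sigma$-fields $\FF_A$ and $\FF_B$ are independent given $\FF_{A\cap B}$. Hence $g^\nu_Ag^\nu_B/g^\nu_{A\cap B}$ is a probability density, where $g_A^\nu$ is the density of $\nu$ on $\FF_A$. The relative entropy of $g^\nu_{A\cup B}$ with respect to it equals
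\begin{equation}\label{super}
h_\nu(A\cup B)+h_\nu(A\cap B)-h_\nu(A)-h_\nu(B)\ge0 .
\end{equation}
We now use the uncrossing argument of submodular optimisation. By \eqref{super}, moving the same mass from $\lambda_A$ and $\lambda_B$ to $\lambda_{A\cup B}$ and $\lambda_{A\cap B}$ preserves \eqref{KT}; mass moved to $\emptyset$ is dropped. If $A$ and $B$ are incomparable, this increases $\sum_A\lambda_A|A|^2$. A vector $\lambda$ that maximises this sum is therefore supported on a chain $A_1\subsetneq\dots\subsetneq A_k$. Taking $\nu=\alpha$ shows that these sets are saturated and that $\alpha$ gives equality in \eqref{KT}.

Suppose that $\beta=\infty$ and $A_k\ne I$. Insert $\nu=(1\pm\phi)\alpha$ in \eqref{KT}, with $|\phi|\le1/2$ and $\sE_{A_k}\phi=0$. This gives $\alpha(F\phi)=0$ for all such $\phi$, so $F=\sE_{A_k}F$ $\alpha$-a.s. By Assumption \ref{ass1}, $\alpha$ is then carried by a set of $\mu$-measure less than $e^{-c(I)}$. This contradicts $h_\alpha(I)\le c(I)$.

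Put $T_l\equiv\beta^{-1}+\sum_{i\ge l}\lambda_{A_i}$, and define $F_l$ and $g$ by \eqref{recursion}. By Jensen's inequality every $F_l$ has all exponential moments, so $g$ is a positive probability density in $L^2(\mu)$. Let $\delta_l$ be the relative entropy of $\nu$ with respect to $g\mu$ on $\FF_{A_l}$. Up to a constant, the left side of \eqref{KT} is
\begin{equation}\label{verify}
\nu(F)-\sum_lT_l\big(h_\nu(A_l)-h_\nu(A_{l-1})\big)=F_0-\sum_lT_l(\delta_l-\delta_{l-1}).
\end{equation}
Since $0=\delta_0\le\delta_1\le\dots$, its only maximiser is $g\mu$. Thus $\alpha=g\mu$ is unique. Formula \eqref{rep} follows from \eqref{recursion}, and the constant is identified by integrating against $\alpha$. The moments of $\ell_A$ are finite because $\alpha(g_A)\le\mu(g^2)$ and $\alpha(1/g_A)=1$.

If $A$ and $B$ are saturated, the constraints force equality in \eqref{super} for $\nu=\alpha$. So $A\cup B$ and $A\cap B$ are saturated, and $g_{A\cup B}=g_Ag_B/g_{A\cap B}$. In particular $\FF_A$ and $\FF_B$ are independent given $\FF_{A\cap B}$ under $\alpha$ as well. This proves (a).

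Uniqueness in (b) follows from Lemma \ref{cells} below, which uses only (a). By \eqref{rep}, $F-\ff-\beta^{-1}\ell_I$ is a combination of the linearly independent functions $\psi_\gamma$, and its coefficients determine the $A_l$ and $T_l$.
\end{proof}

For $j$ in the largest saturated set, let $C_j$ be the smallest saturated set containing $j$. A \emph{cell} $\gamma$ is a class of indices with the same $C_j$, which we denote by $C_\gamma$. Saturated sets, and hence blocks, are unions of cells.

\begin{lemma}\label{cells}
There are centred functions $\psi_\gamma$ such that $\ell_A=\sum_{\gamma\subset A}\psi_\gamma$ for all saturated $A$. For every saturated $A$, the functions $\psi_\gamma-\sE_A\psi_\gamma$ with $\gamma\not\subset A$ are linearly independent.
\end{lemma}

\begin{proof}
The saturated sets are the unions of sets $C_j$. So $C_\gamma\setminus\gamma$ is saturated, and we put $\psi_\gamma\equiv\ell_{C_\gamma}-\ell_{C_\gamma\setminus\gamma}$. One can pass from a saturated set to any larger one through saturated sets, by adding cells in order of increasing $|C_\gamma|$. In a step from $B$ to $B\cup\gamma$, \eqref{modular} gives $\ell_{B\cup\gamma}-\ell_B=\psi_\gamma$. This proves the first claim.

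In such a step $\psi_\gamma$ is not $\FF_B$-measurable. Otherwise $g_{B\cup\gamma}/g_B$ would equal its conditional $\mu$-expectation, which is $1$, and we would have $h_\alpha(B\cup\gamma)=h_\alpha(B)$. The second claim follows by considering, in a linear relation, the last added cell with a non-zero coefficient.
\end{proof}

In particular $\psi_b=\sum_{\gamma\subset b}\psi_\gamma$ and $s_b>0$. Moreover, for saturated $A$,
\begin{equation}\label{split}
\ell_A=\sum_b\big(\ell_{D_b^-\cup(A\cap b)}-\ell_{D_b^-}\big)+\big(\ell_{A_*\cup A}-\ell_{A_*}\big),
\end{equation}
and all sets on the right are saturated. Call a saturated set $A$ \emph{critical for $b$} if $D_b^-\subsetneq A\subsetneq D_b$. Call it \emph{critical} if it is critical for some block or if $A\supsetneq A_*$. Each set on the right of \eqref{split} is rigid or critical. At least one is critical unless $A$ is rigid.

We can now justify the definitions in Section \ref{limit}. For rigid $A$ let $P_A\equiv\sE_A\prod_{A'\subsetneq A}(1-\sE_{A'})$, where $A'$ runs over rigid sets. By \eqref{modular} these are mutually orthogonal projections with $\sE_A=\sum_{A'\subset A}P_{A'}$. With independent isonormal processes $\eta_{A,\omega_A}$, the field
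\begin{equation}\label{field}
\sN_\omega(\phi)\equiv\sum_{A\neq\emptyset\text{ rigid}}\eta_{A,\omega_A}(P_A\phi)
\end{equation}
has covariance \eqref{cov}. If $A$ is rigid and $b\not\subset A$, then $\sE_Au_b=0$. So the matrix $(\alpha(u_b\psi_{b'}))$ is triangular with diagonal $s_b^2$. Hence $\Pi$ is well defined, and it preserves $\FF_A$-measurability for rigid $A$. Also $G_\omega(\ell_A)=0$ for rigid $A$.

Number the blocks $b_1,b_2,\dots$ in order of non-increasing $T_b$. The sets $B_m\equiv b_1\cup\dots\cup b_m$ are rigid. Fix $m$ and write $b=b_m$, $B=B_{m-1}$, $B'=B_m$. A centred $\FF_{B'}$-measurable $\phi\in L^2(\alpha)$ has an orthogonal decomposition $\phi=\sE_B\phi+zu_b+\phi^\circ$. Since $\Pi\phi^\circ=\phi^\circ$ and $\Pi\psi_b=0$,
\begin{equation}\label{update}
G_\omega(\phi)=G_\omega(\sE_B\phi)-z\,G_\omega(\bar\psi_b)+\sN_\omega(\phi^\circ).
\end{equation}
By \eqref{cov}, the variables $\sN_\omega(\phi^\circ)$ are independent of the field on $\FF_B$-measurable functions. Those that belong to different values of $\omega_{D_b}$ are independent of each other. Say that $\omega$ \emph{passes} $b$ if $G_\omega(\ell_A)<0$ for all $A$ critical for $b$. This depends only on $\omega_{D_b}$.

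\begin{lemma}\label{positive}
If $A$ is critical for $b$, then $\ell_A^\circ\neq0$. Almost surely, for every $b$ and every $\omega_{D_b^-}$, infinitely many values of $\omega_b$ pass $b$. Moreover, a.s.,
\[
p_\omega=\one\{\omega\text{ passes all blocks}\}\,q(G_\omega),
\]
where $q(G_\omega)$ is the probability in \eqref{pomega} with only the sets $A\supsetneq A_*$ retained. It is a positive continuous function of the numbers $G_\omega(\sE_{A_*}\ell_A)$.
\end{lemma}

\begin{proof}
By Lemma \ref{cells}, $(\sum_{\gamma\subset b}z_\gamma\psi_\gamma)^\circ$ vanishes only if all $z_\gamma$ are equal. This gives the first claim. It also shows that, given the field on $\FF_B$-measurable functions, $(G_\omega(\psi_\gamma))_{\gamma\subset b}$ is Gaussian with full support on the hyperplane $\sum_\gamma x_\gamma=0$.

Let $x$ be the sum of the differences $\mathbf e_{\gamma'}-\mathbf e_\gamma$ of unit vectors, over all cells $\gamma,\gamma'\subset b$ with $\gamma\subset C_{\gamma'}$. Let $A$ be critical for $b$. Then $-\sum_{\gamma\subset A\cap b}x_\gamma$ is the number of such pairs with $\gamma\subset A$ and $\gamma'\not\subset A$. If there were none, and $b$ lies in layer $l$, both $A_{l-1}\cup(b\cap A)$ and $A_{l-1}\cup(b\setminus A)$ would be saturated. This contradicts the definition of a block. So the open set defined by the passing conditions contains $x$ and has positive probability. Conditional independence gives the second claim.

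The formula for $p_\omega$ follows from \eqref{split}. By Lemma \ref{cells}, the vector $(\sN'(\psi_\gamma-\sE_{A_*}\psi_\gamma))_{\gamma\not\subset A_*}$ has a positive density, so $q$ is positive and continuous.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec4}

We reveal the blocks one at a time. At each step only finitely many configurations of the earlier blocks matter. A conditional strong large deviation estimate gives the intensity of their extreme extensions, and a second moment bound shows that these extensions are Poissonian. Throughout, $n$ is large and $K$ denotes constants that do not depend on $n$.

\subsection{Moment bounds}

Let $C$ be rigid or equal to $I$. For $\sigma\in\Sigma_C$, $A\subset C$ and blocks $b\subset C$, put
\[
L_A(\sigma)\equiv\sum_{r=1}^n\ell_A(X_r(\sigma)),\qquad y_b(\sigma)\equiv L_{D_b}(\sigma)-L_{D_b^-}(\sigma)+\log\big(s_b\sqrt{2\pi n}\big).
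\]
Define the weight $w(\sigma)\equiv\exp(L_C(\sigma)-L_{C\cap A_*}(\sigma))$, which is $1$ if $C$ is rigid. By \eqref{rep},
\begin{equation}\label{Hy}
H_n(\sigma)=a_n+\sum_bT_b\,y_b(\sigma)+\beta^{-1}\log w(\sigma),\qquad\sigma\in\Sigma_I .
\end{equation}
Fix $R>0$. Call $\sigma\in\Sigma_C$ \emph{central} if $|y_b(\sigma)|\le R$ for all $b\subset C$. In that case $|L_A(\sigma)|\le K\log n$ for all rigid $A\subset C$. A central $\sigma$ is
\begin{itemize}
\item \emph{retained} if $L_A(\sigma)\le-n^{1/4}$ for all non-rigid $A\subset C$;
\item \emph{exceptional} if $|L_A(\sigma)|<n^{1/4}$ for some saturated non-rigid $A\subset C$, or if $L_A(\sigma)>-n^{1/4}$ for some unsaturated $A\subset C$.
\end{itemize}
By \eqref{split}, a central $\sigma$ that is not exceptional satisfies
\begin{equation}\label{signs}
\sigma\text{ is retained}\iff L_A(\sigma)<0\text{ for all critical }A\subset C .
\end{equation}

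Let $\alpha^{(2)}_A$ be the law of two samples $x,x'$ from $\alpha$ that share the coordinates $J\subset A$ and are independent given these. Define $\mu_A^{(2)}$ in the same way.

\begin{lemma}\label{moments}
\begin{enumerate}[(a)]
\item If $Q$ is a unit cube containing the point $(y_b)_{b\subset C}$, then $\E\sum_{\sigma\in\Sigma_C}w(\sigma)\one\{y(\sigma)\in Q\}\le Ke^{-\sum_by_b}$, with $K$ independent of $Q$.
\item The expected total weight of the exceptional $\sigma\in\Sigma_C$ tends to zero.
\item The sum of $w(\sigma)w(\sigma')$ over retained $\sigma,\sigma'\in\Sigma_C$ with non-rigid overlap has expectation tending to zero.
\item Let $A\subset C$ be rigid sets, and let $\phi$ be an $\FF_C\otimes\FF_C$-measurable function with all moments under $\alpha_A^{(2)}$. Then the maximum of
\[
\Big|\frac1n\sum_r\phi(X_r(\sigma),X_r(\sigma'))-\alpha^{(2)}_A(\phi)\Big|
\]
over retained $\sigma,\sigma'\in\Sigma_C$ with $\sigma\wedge\sigma'=A$ tends to zero in probability.
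\end{enumerate}
\end{lemma}

\begin{proof}
For a non-negative function $\Theta$ of $(X_r(\sigma))_r$, a change of measure gives
\begin{equation}\label{first}
\E\sum_{\sigma\in\Sigma_C}w(\sigma)\Theta=|\Sigma_C|e^{-nc(C)}\prod_{b\subset C}\big(s_b\sqrt{2\pi n}\big)\ \alpha^{\otimes n}\big(e^{-\sum_by_b}\,\Theta\big).
\end{equation}
A sum of $n$ i.i.d. vectors in $\R^j$ whose law is not carried by an affine hyperplane falls into any unit cube with probability at most $Kn^{-j/2}$, see \cite{Es}. The $\psi_b$ are centred and linearly independent, so (a) follows.

If $A$ is saturated but not rigid, then $\ell_A$ and the $\psi_b$ are linearly independent by Lemma \ref{cells}. The same bound, in one more dimension, shows that $A$ contributes $O(n^{-1/4})$ to (b). If $A$ is unsaturated, then $\alpha(\ell_A)<0$. As $\ell_A$ has all moments, $\alpha^{\otimes n}(L_A>-n^{1/4})$ decays faster than any power of $n$. This proves (b).

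There are at most $2e^{n(2c(C)-c(A))}$ pairs with overlap $A$. For each of them $(X_r(\sigma),X_r(\sigma'))$ has law $\mu^{(2)}_A$ on $\FF_C\otimes\FF_C$, and $\alpha_A^{(2)}$ has density $g_C(x)g_C(x')/g_A(x)$ with respect to this law. So if $\Theta\geq0$ vanishes unless both configurations are retained,
\begin{equation}\label{second}
\E\sum_{\sigma\wedge\sigma'=A}w(\sigma)w(\sigma')\Theta\le n^K\,(\alpha_A^{(2)})^{\otimes n}\big(e^{L_A}\Theta\big).
\end{equation}
For non-rigid $A$ we have $e^{L_A}\le e^{-n^{1/4}}$, which gives (c). For rigid $A$ we have $e^{L_A}\le n^K$. Under $(\alpha_A^{(2)})^{\otimes n}$, the probability that the deviation in (d) exceeds a fixed $\varepsilon$ decays faster than any power of $n$. This gives (d).
\end{proof}

\subsection{The conditional estimate}

The next lemma is a local limit theorem of the classical type used in \cite{BR,CS}. It is joint with a central limit theorem, because the Gaussian fluctuations of one step form part of the environment of the next.

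\begin{lemma}\label{LLT}
For each $n$ let $(U_r,V_r)\in\R\times\R^j$, $r\le n$, be independent and centred. Assume that
\begin{enumerate}[(i)]
\item the average of their covariance matrices converges to the block diagonal matrix with blocks $s^2>0$ and $Q$;
\item $\frac1n\sum_r\E|(U_r,V_r)|^3$ is bounded;
\item $\liminf_n\frac1n\sum_r(1-|\E e^{itU_r}|^2)>0$ for every $t\ne0$.
\end{enumerate}
Let $v_n/\sqrt n\to v$. Then, weakly on $[-R,R]\times\R^j$,
\[
s\sqrt{2\pi n}\;\P\Big(\Big(v_n+\sum_rU_r,\ n^{-1/2}\sum_rV_r\Big)\in\cdot\Big)\to e^{-v^2/(2s^2)}\,dy\otimes\mathcal N(0,Q).
\]
\end{lemma}

\begin{proof}
Let $\varphi_r$ be the characteristic function of $(U_r,V_r)$. Let $\chi$ be continuous and integrable, with compactly supported Fourier transform $\hat\chi$, and let $\zeta\in\R^j$. The integral of $\chi(y)e^{i\zeta\cdot z}$ over $\R\times\R^j$, against the measure on the left, is
\begin{equation}\label{fourier}
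\frac{s\sqrt n}{\sqrt{2\pi}}\int\hat\chi(t)e^{itv_n}\prod_r\varphi_r(t,\zeta/\sqrt n)\,dt .
\end{equation}
The product is at most $\exp(-\frac n2\Delta_n(t,\zeta/\sqrt n))$ in modulus, where $\Delta_n\equiv\frac1n\sum_r(1-|\varphi_r|^2)$. By (i), (ii) and Taylor's formula, there is $\delta>0$ such that $\Delta_n(t,\zeta/\sqrt n)\ge s^2t^2/4-K/n$ for $|t|\le\delta$. The functions $\Delta_n$ are uniformly Lipschitz. By (iii) and compactness, the part $|t|\ge\delta$ of \eqref{fourier} is therefore exponentially small.

In the remaining part replace $t$ by $t/\sqrt n$. By Lyapunov's central limit theorem and dominated convergence, \eqref{fourier} tends to $\hat\chi(0)e^{-v^2/(2s^2)}e^{-\zeta\cdot Q\zeta/2}$. Now take $\chi(y)=\chi_0(y)e^{i\zeta_0y}$, where $\chi_0>0$ is a sum of two Fej\'er kernels with no common zero. By L\'evy's continuity theorem the measures converge weakly after multiplication by $\chi_0(y)$. The claim follows.
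\end{proof}

\subsection{Convergence of the retained configurations}

Let $\Phi$ be the span of the functions $\sE_B\ell_A$ with $B$ rigid and $A$ saturated. It is finite dimensional, is invariant under these $\sE_B$, and contains all $\psi_b$ and $u_b$.

Let $\RR^n_m$ be the list, in uniformly random order, of the retained $\pi\in\Sigma_{B_m}$. We record only their overlaps, the vectors $y(\pi)$, and the linear forms
\[
G^n_\pi(\phi)\equiv n^{-1/2}\sum_r\phi(X_r(\pi)),\qquad\phi\in\sE_{B_m}\Phi .
\]
So $\RR^n_m$ takes values in a countable disjoint union of Euclidean spaces. Let $\RR_m$ be the corresponding list of the labels $\omega\in\N^{\{b_1,\dots,b_m\}}$ that pass $b_1,\dots,b_m$ and satisfy $|y_{b_i}(\omega)|\le R$ for $i\le m$. It is a.s. finite.

\begin{lemma}\label{induction}
For every $m$, $\RR^n_m$ converges in distribution to $\RR_m$.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Assume the claim for $m-1$. Write $b=b_m$, $B=B_{m-1}$, $B'=B_m$, $D=D_b$ and $D^-=D_b^-=D\cap B$. We condition on the $\sigma$-field $\WW$ generated by all $X^J_r(\cdot)$ with $J\subset B$.

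The conditional expectations of the sums in Lemma \ref{moments}(b) and (c), for $C=B,D,B'$, tend to zero in probability. So do the maxima in Lemma \ref{moments}(d), for $C=B$ and the countably many functions used below. By the extended continuous mapping theorem, we may therefore fix a sequence of realisations of $\WW$, possibly along a subsequence, for which these quantities tend to zero and $\RR^n_{m-1}$ converges. We must show that the conditional law of $\RR^n_m$ converges to the law of $\RR_m$ given that $\RR_{m-1}$ equals this limit. Note that all overlaps in $\RR^n_{m-1}$ are eventually rigid.

\emph{Step 1: the intensity.} A \emph{parent} is a restriction $\tau=\pi_{D^-}$ of a retained $\pi\in\Sigma_B$. Fix a parent $\tau$ and $\iota\in\Sigma_b$. Let $U_r\equiv u_b(X_r(\tau,\iota))$. Let $V_r$ be the vector of the values $\phi^\circ(X_r(\pi,\iota))$, where $\pi$ runs over the retained extensions of $\tau$ to $B$ and $\phi$ runs over a basis of $\sE_{B'}\Phi$. Tilt the conditional law by the probability density
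\[
\prod_r\frac{g_D}{g_{D^-}}(X_r(\tau,\iota))=\frac{e^{nc(b)+y_b(\tau,\iota)}}{s_b\sqrt{2\pi n}} .
\]
By \eqref{modular}, $g_D/g_{D^-}=g_{B'}/g_B$. Under the tilted law, $X_r(\pi,\iota)$ therefore has the law $\alpha$ on $\FF_{B'}$, conditioned on the value $X_r(\pi)$ of the coordinates $J\subset B$. Hence the vectors $(U_r,V_r)$ are independent and centred.

Their covariances and the third moments of their components are fixed functions of pairs $(X_r(\pi),X_r(\pi'))$, and these functions have all moments. For $A\equiv\pi\wedge\pi'\supset D^-$, \eqref{modular} gives
\[
\frac{g_B(x)g_B(x')}{g_A(x)}\cdot\frac{g_D(x)}{g_{D^-}(x)}=\frac{g_{B'}(x)g_{B'}(x')}{g_{A\cup b}(x)} .
\]
In words, $\alpha_A^{(2)}$ followed by the tilted conditional law is $\alpha^{(2)}_{A\cup b}$. By Lemma \ref{moments}(d), the average covariance of the components $(\pi,\phi_1)$ and $(\pi',\phi_2)$ thus tends to $\alpha(\sE_{A\cup b}\phi_1^\circ\cdot\sE_{A\cup b}\phi_2^\circ)$. Call this matrix $Q_\tau$; it is the one prescribed by \eqref{cov}. Likewise, the average variance of $U_r$ tends to $s_b^2$, its average covariance with $V_r$ tends to zero, and the average third moments are bounded. Finally,
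\[
\frac1n\sum_r\big|\sE_{D^-}e^{it\psi_b}\big|^2(X_r(\tau))\to\alpha\big(|\sE_{D^-}e^{it\psi_b}|^2\big)
\]
for rational $t$, and hence for all $t$ by equicontinuity. So Assumption \ref{ass2} gives condition (iii) of Lemma \ref{LLT}.

We have $y_b(\tau,\iota)=\sum_rU_r+\sqrt n\,G^n_\tau(\bar\psi_b)+\log(s_b\sqrt{2\pi n})$. Let $v_\tau\equiv\lim G^n_\tau(\bar\psi_b)$. Applying Lemma \ref{LLT} and undoing the tilt, we obtain
\begin{equation}\label{SLD}
|\Sigma_b|\ \P\Big(\Big(y_b(\tau,\iota),\,n^{-1/2}\sum_rV_r\Big)\in\cdot\,\Big|\,\WW\Big)\to e^{-y-v_\tau^2/(2s_b^2)}dy\otimes\mathcal N(0,Q_\tau)
\end{equation}
weakly on $\{|y|\le R\}$. On this set, for $\phi=\sE_B\phi+zu_b+\phi^\circ\in\sE_{B'}\Phi$,
\begin{equation}\label{updaten}
G^n_{(\pi,\iota)}(\phi)=G^n_\pi(\sE_B\phi)-z\,G^n_\pi(\bar\psi_b)+G^n_{(\pi,\iota)}(\phi^\circ)+O(n^{-1/2}\log n).
\end{equation}

Now restrict \eqref{SLD} to the event that $(\tau,\iota)\in\Sigma_D$ is retained. By \eqref{signs} and Lemma \ref{moments}(b), this amounts, up to total mass $o(1)$, to requiring $G^n_{(\pi,\iota)}(\ell_A)<0$ for all $A$ critical for $b$. Since $\ell_A^\circ\ne0$, the boundary of this condition is null for the limit measure. Hence \eqref{SLD} remains true with the left side restricted to retained configurations and the right side restricted by the passing condition.

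\emph{Step 2: Poisson approximation.} Call $(\tau,\iota)$ and $(\tau',\iota')$ neighbours if $\iota_j=\iota'_j$ for some $j\in b$. Given $\WW$, the variables attached to $(\tau,\iota)$ in Step 1, and the event that it is retained, are independent of those of all its non-neighbours. We use the process version of the Chen--Stein bound \cite[Theorem 2]{AGG}. It states that indicators with such a dependence structure are within $4(e_1+e_2)$, in total variation, of independent Poisson variables with the same means. Here $e_1$ is the sum of the products of the means over pairs of neighbours, and $e_2$ is the sum of the means of the products over pairs of distinct neighbours.

Apply this to the indicators that $(\tau,\iota)$ is retained and that its variables lie in one of finitely many disjoint sets. The means do not depend on $\iota$, and their sum is bounded by \eqref{SLD}. Hence $e_1\le K\sum_{j\in b}N_j^{-1}\to0$. The overlap of two distinct neighbours is a proper subset of $D$ that meets $b$. It is not rigid, by the minimality of $D$, so $e_2\to0$ by Lemma \ref{moments}(c).

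Thus the retained extensions of the parents converge to independent Poisson processes with the intensities found in Step 1. Moreover, with probability tending to one, no two of them are neighbours.

\emph{Step 3: identification.} By \eqref{signs} and Lemma \ref{moments}(b), with probability tending to one, $(\pi,\iota)$ is retained exactly when $\pi$ and $(\pi_{D^-},\iota)$ are. By Step 2, the overlap of two such configurations is $(\pi\wedge\pi')\cup b$ if they agree on $D$, and $\pi\wedge\pi'$ otherwise. Labels obey the same rules. The intensity in \eqref{SLD} is that of the points $y_b(\omega)$ of \eqref{energy} with the marks $\sN_\omega(\phi^\circ)$, and \eqref{updaten} becomes \eqref{update} in the limit. So the limiting conditional law is that of $\RR_m$ given $\RR_{m-1}$.
\end{proof}

\subsection{Removal of the truncation}

Write $|y|\equiv\sum_b|y_b|$.

\begin{lemma}\label{local}
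Let $t_b>0$, with $t_{b'}>t_b$ whenever $b'\prec b$. There are $K,\delta>0$ such that, for every $M\ge1$, with probability at least $1-Ke^{-M}$,
\begin{equation}\label{cone}
\sum_bt_b\,y_b(\sigma)\le KM-\delta|y(\sigma)|\quad\text{for all }\sigma\in\Sigma_I .
\end{equation}
Moreover, for every $R$, with probability tending to one, all central $\sigma\in\Sigma_I$ are retained or exceptional.
\end{lemma}

\begin{proof}
In this paragraph $A$ runs over the non-empty rigid sets, and $y_A\equiv\sum_{b\subset A}y_b$. For small $\varepsilon'>0$, the numbers $t_b-\varepsilon'\#\{A:A\supset b\}$ are still positive and decreasing along $\preceq$. Their upper level sets are unions of sets $D_b$, hence rigid. Decomposing along these level sets gives $\sum_bt_by_b=\sum_A\lambda'_Ay_A$ with all $\lambda'_A>0$. Let $\varepsilon>0$. By Lemma \ref{moments}(a), summed over unit cubes, the expected number of $\sigma\in\Sigma_A$ with $y_A>M+\varepsilon\sum_{b\subset A}|y_b|$ is at most $K_\varepsilon e^{-M}$. If there is no such $\sigma$ for any $A$, then for all $\sigma\in\Sigma_I$
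\[
\sum_A\lambda'_Ay_A\le2\sum_A\lambda'_A(M+\varepsilon|y|)-\sum_A\lambda'_A|y_A| .
\]
Since $y_b=y_{D_b}-y_{D_b^-}$, the last sum is at least a positive multiple of $|y|$. Choosing $\varepsilon$ small gives \eqref{cone}.

For any $A\subset I$ we have $\E\sum_{\sigma\in\Sigma_A}e^{L_A(\sigma)}\le2$. So with probability tending to one $L_A(\sigma)<n^{1/4}$ for all $A$ and $\sigma$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(b) Here $I$ is rigid and $w=1$. By Lemmas \ref{moments}(b) and \ref{local}, with probability tending to one all central configurations are retained. By \eqref{Hy} and Lemma \ref{induction}, their centred energies and their overlaps converge to those of the labels with $p_\omega=1$ and $\max_b|y_b(\omega)|\le R$.

Apply \eqref{cone} with $t_b=T_b$. With probability at least $1-Ke^{-M}$, all non-central configurations satisfy $H_n-a_n\le KM-\delta R$. The closed condition \eqref{cone} passes to the limit for each $R$. With the same probability bound it therefore holds for all labels with $p_\omega=1$, so a.s. only finitely many of them lie above any given level. There are infinitely many such labels by Lemma \ref{positive}. Their energies are distinct, since finitely many distinct points of the Poisson processes have a joint density and are independent of $G$. Letting $n$, then $R$, and then $M$ tend to infinity proves (b).

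(a) For retained $\tau\in\Sigma_{A_*}$ let $Y(\tau)$ be the total weight of its retained extensions $\sigma\in\Sigma_I$. We claim that
\begin{equation}\label{liquid}
\max_\tau|Y(\tau)-q(G^n_\tau)|\to0\quad\text{in probability}.
\end{equation}
This is trivial if $A_*=I$. Otherwise let $\WW$ be generated by the $X^J_r(\cdot)$ with $J\subset A_*$. Then $\E[Y(\tau)|\WW]$ is $1+o(1)$ times the probability that a fixed extension $\sigma$ is retained, under the conditional law tilted by $\prod_r(g/g_{A_*})(X_r(\sigma))$. By \eqref{signs} and Lemma \ref{moments}(b), we may replace this event by the event that
\[
G^n_\tau(\sE_{A_*}\ell_A)+n^{-1/2}\sum_r(\ell_A-\sE_{A_*}\ell_A)(X_r(\sigma))<0\quad\text{for all saturated }A\supsetneq A_* .
\]
The summands are independent and centred under the tilted law. Lemma \ref{moments}(d) controls their average covariances and third moments. Lyapunov's theorem therefore gives $\E[Y(\tau)|\WW]-q(G^n_\tau)\to0$ in probability, uniformly in $\tau$.

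Two extensions of $\tau$ with overlap $A_*$ are independent given $\WW$, and any larger overlap is not rigid. So the sum over $\tau$ of $\Var(Y(\tau)|\WW)$ tends to zero in probability, by Lemma \ref{moments}(c). This proves \eqref{liquid}.

By \eqref{Hy}, \eqref{liquid} and Lemmas \ref{positive} and \ref{induction}, the contributions $Y(\tau)e^{\beta\sum_bT_by_b(\tau)}$ to $e^{-\beta a_n}\ZZ_n$ converge, jointly with the overlaps of the $\tau$. The limit is the family of non-zero terms $p_\omega e^{\beta\EE(\omega)}$ with $\max_b|y_b(\omega)|\le R$. By Lemma \ref{moments}(c), the retained pairs with non-rigid overlap have vanishing total weight. For all other retained pairs, the overlap is that of their restrictions to $A_*$. The central configurations that are not retained contribute $o(1)$ in probability, by Lemmas \ref{moments}(b) and \ref{local}.

It remains to bound the non-central configurations. Apply Lemma \ref{local} with $t_b=\beta T_b-1>0$. By Lemma \ref{moments}(a),
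\[
\E\Big[\sum_{\sigma:\,|y(\sigma)|>R}e^{\beta(H_n(\sigma)-a_n)};\ \eqref{cone}\text{ holds}\Big]\le Ke^{KM}\sum_{y\in\mathbb Z^{\BB},\ |y|>R-d}e^{-\delta|y|},
\]
which tends to zero as $R\to\infty$. In particular $e^{-\beta a_n}\ZZ_n$ is tight. The truncations of $\ZZ$ are limits in distribution of smaller variables, so $\ZZ<\infty$ a.s. By Lemma \ref{positive}, $\ZZ>0$ a.s. Letting $n$, then $R$, and then $M$ tend to infinity proves (a).
\end{proof}

\section{Proofs of Theorems \ref{ultra} and \ref{ip}}\label{sec5}

\begin{proof}[Proof of Theorem \ref{ultra}]
(a) The blocks are the layers, and the labels are the leaves of a tree of depth $k$. By \eqref{field}, each vertex carries an independent Gaussian mark. Put
\[
\Psi_k\equiv\beta^{-1}\log p_\omega-\sum_bT_b\frac{G_\omega(\bar\psi_b)^2}{2s_b^2}\in[-\infty,0],
\]
with $\Psi_k\equiv-\infty$ whenever $p_\omega=0$. This is a fixed function of the marks on the path to $\omega$. Define $\Psi_{l-1}\equiv T_l\log\E_l[e^{\Psi_l/T_l}]$, where $\E_l$ integrates the mark at depth $l$. Then $\Psi_0>-\infty$ by Lemma \ref{positive}.

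We use the standard invariance property of the cascades, cf. \cite{BS}. Shift the points of a Poisson process of intensity $e^{-x}dx$ by i.i.d. variables in $[-\infty,\infty)$ whose exponential has mean one. By the mapping theorem, the result is a Poisson process of the same intensity. Apply this to the shifts $(\Psi_l-\Psi_{l-1})/T_l$ at depth $l$, conditionally on the marks at smaller depth, for $l=k,\dots,1$. Subtrees with $\Psi_{l-1}=-\infty$ play no role. After each step, the relabelled subtrees are standard cascades, independent of the marks at smaller depth. The total shift of the energy is $\Psi_k-\Psi_0$, which proves (a).

(b) If $\preceq$ is total, the limiting overlaps are those of a tree, so they are ultrametric. Otherwise let $b$ and $b'$ be incomparable. By Lemma \ref{positive} we can a.s. construct, block by block, three labels of positive weight with overlaps $D_b$, $D_{b'}$ and $D_b\cap D_{b'}$. The last set is strictly smaller than the other two, so the triangle is not ultrametric. By Theorem \ref{main}(a), such a triangle is sampled with positive limiting probability.

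(c) Let $b$ and $b'$ be incomparable with $T_b\le T_{b'}$, and let $b$ lie in layer $l$. By \eqref{recursion}, $F_l$ equals $\sum_{b''\subset A_l}T_{b''}\psi_{b''}$ up to a constant. The term $T_b\psi_b$ is $\FF_{D_b}$-measurable, and $D_b\subset A_l\setminus b'$. All other terms are $\FF_{A_l\setminus b}$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ip}]
Both $\P(WZ=\phi(W))$ and $\P(WZ=\phi(Z))$ are bounded by the largest atom of $Z$. So Assumption \ref{ass1} holds with $\beta=\infty$. The sets $\{1\}$ and $\{2\}$ are not both saturated. Otherwise, by \eqref{modular} and \eqref{rep}, $WZ$ would be a function of $W$ plus a function of $Z$. By \eqref{verify}, $\alpha_{\vartheta,1}$ is the unique maximiser of $\nu(WZ)$ under the constraint for $I$ alone.

(a) The measure $\alpha_{\vartheta,1}$ is admissible, so it is the maximiser. The only block is $I$, with $T_I=1/\vartheta$ and $\psi_I=u_I=\vartheta(WZ-\alpha(WZ))$. The law of $WZ$ is not purely atomic, which gives Assumption \ref{ass2}. If both inequalities are strict, then $p_\omega=1$. Otherwise there is one critical set $A$, and the $G_\omega(\ell_A)$ are i.i.d. non-degenerate centred Gaussian variables. Each point is then kept with probability $1/2$.

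(b) Now $\alpha_{\vartheta,1}$ is not admissible, so $k=2$. By \eqref{super}, $h_2<c_2$. If $A_1=\{2\}$, then \eqref{KT} would give $\alpha_{\vartheta,1}(WZ)\le\alpha(WZ)$ and hence $\alpha=\alpha_{\vartheta,1}$. So $A_1=\{1\}$, and \eqref{recursion} gives $\alpha=\alpha_{\theta,\rho}$ with $T_2=1/\theta$ and $T_1=1/(\rho\theta)$. Conversely, any pair $(\theta,\rho)$ with the stated entropies yields an admissible measure by \eqref{super}, and it is optimal by \eqref{verify}. So the pair is unique.

Up to additive constants,
\[
\psi_{\{1\}}=\rho f(\theta W),\quad\psi_{\{2\}}=\theta WZ-f(\theta W),\quad\bar\psi_{\{2\}}=\theta Wf'(\theta W)-f(\theta W).
\]
The first function has no atoms, since $f$ is strictly convex. For $t\neq0$, the variable $e^{it\theta wZ}$ is a.s. constant for at most countably many $w$. Thus Assumption \ref{ass2} holds. We have $s_{\{1\}}=\rho v_1$ and $s_{\{2\}}=\theta v_2$, and $G_\omega(\bar\psi_{\{2\}})$ has variance $\theta^2v_3^2$. By Theorem \ref{main}(b), $\rho\theta(M_n-a_n)$ converges in distribution to
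\[
\max_i\Big(\xi_i+\rho\,\Xi_i-\frac{\rho v_3^2}{2v_2^2}\,\eta_i^2\Big).
\]
Here $(\xi_i)$ is a Poisson process of intensity $e^{-x}dx$, the $\Xi_i$ are standard Gumbel, the $\eta_i$ are standard Gaussian, and all are independent. The shifted points form a Poisson process of intensity $\kappa e^{-x}dx$, with
\[
\kappa=\E\big[e^{\rho\Xi_1}\big]\,\E\big[e^{-\rho v_3^2\eta_1^2/(2v_2^2)}\big]=\Gamma(1-\rho)\big(1+\rho v_3^2/v_2^2\big)^{-1/2}.
\]

(c) By symmetry and \eqref{super}, $h_1=h_2\le c_1$. Equality is excluded because $\{1\}$ and $\{2\}$ are not both saturated. Define retained pairs $\{i,j\}$ as in (a); the definition is symmetric in $i$ and $j$. The moment computations in Lemmas \ref{moments} and \ref{local} involve one vector, one pair, or two pairs. These have the same laws as in the model with two families, so the bounds remain valid. Steps 1 and 2 in the proof of Lemma \ref{induction} apply, with two pairs called neighbours if they intersect. There are $(1+o(1))N_1^2/2$ pairs, so the limiting intensity is $\frac12e^{-y}dy$.
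\end{proof}

\end{document}
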